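# Optimal projection-like methods and a sharp threshold for strongly monotone generalized Nash games with randomly rotated constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection-like methods for generalized Nash games are usually analysed under a common-solution assumption or a contraction condition. We determine what they can achieve without either. Take any strongly monotone $m$-person game with Lipschitz data and bounded feasible sets, and rotate each strategy at random before it enters the rivals' constraints. Consider all methods that see the rotation only through its action on their iterates. We show that the least residual attainable at the $k$th iterate is the value of an explicit program in $O(mk)$ variables, and we give an algorithm attaining it. This holds up to any prescribed tolerance, with high probability, when $k$ is at most a small multiple of the smallest strategy dimension. The value tends to zero if and only if an index $\rho^*$, the spectral radius of an $m\times m$ matrix, is at most one. If $\rho^*<1$, a simple projection method has the optimal linear rate $\sqrt{\rho^*}$, down to a residual that vanishes as the dimension grows. If $\rho^*>1$, every such method needs a number of iterations proportional to the dimension.

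**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Projection-like method · Average-case complexity · Phase transition

## 1 Introduction

In a noncooperative game each player minimizes a cost that depends on what the others do. In many economic models, going back to Arrow and Debreu [2], the others also determine which strategies are available. A profile at which everyone responds optimally within the set left open by the rivals is a generalized Nash equilibrium (GNE). For convex players these equilibria are the solutions of a quasi-variational inequality (QVI) [11], given by a mapping $F$ of partial gradients and a point-to-set mapping $K$ of feasible sets.

If all players share the same convex constraints, an equilibrium can be obtained from an ordinary variational inequality (VI) [7]. Much less is known otherwise. Multiplier and interior-point methods converge under structural conditions on the data [8, 17]. For projection-like methods, which use only values of $F$ and projections onto the sets $K(x)$, there are two main kinds of theorem. Zhang, Qu and Xiu [25] assume that a single point belongs to every $K(x)$ and solves the VI on each of them. This is part (i) of their Assumption (H). They note that it is hard to verify, but later work has retained it [21]. The other kind assumes that $F$ is strongly monotone and that $K$ varies so slowly that a contraction results [16, 18]. Both hypotheses are only sufficient. Some hypothesis is needed, because the choice $K(x)=\{T(x)\}$ turns the QVI into a Brouwer problem, whose worst-case cost is exponential [12].

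The two hypotheses have a symmetry in common. Part (i) of (H) concerns only the family of sets $K(x)$, and the contraction condition only their rate of change. Neither is affected if each strategy is rotated before it enters the rivals' constraints. One may therefore ask for the weakest hypothesis with this symmetry under which projection-like methods work, and for the best that they can do when it fails.

We answer both questions for strongly monotone games with Lipschitz data and bounded feasible sets (Assumption (G) below). The constraints may be nonlinear, nonseparable and strongly coupled. Let $p$ be the smallest dimension of a player's strategy, and let the rotations be uniformly distributed.

1. *Exact complexity* (Theorems 5.1 and 5.2). Each game determines numbers $R_1\ge R_2\ge\cdots$ through an explicit program. For each $\epsilon>0$ there is a $\kappa>0$ such that, for $k\le\kappa p$ and with probability at least $1-e^{-\kappa p}$, any given method has residual at least $R_k-\epsilon$ at its $k$th iterate. Our Algorithm 2 achieves $R_k+\epsilon$.
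2. *A sharp threshold* (Theorem 6.1). We have $R_k\to0$ if and only if $\rho^*\le1$, and $R_k^{1/k}\to\min\{1,\sqrt{\rho^*}\}$. The index $\rho^*$ is defined by averaged sensitivities of ordinary VIs. It is zero under (H) and less than one under the contraction condition.
3. *A simple method* (Theorem 4.1). If $\rho^*<1$, projections followed by a rescaling attain the rate $\sqrt{\rho^*}$, down to a residual of order $\sqrt{k\ln p/p}$.

These are statements about residuals, in high dimension, for most rotations. We do not claim convergence to an exact equilibrium in fixed dimension, and a particular rotation may have exploitable structure, such as shared constraints. The lower bound covers methods that evaluate the feasible sets at points of their choice. It does not cover methods that read the rotation or apply its transpose.

Several ideas come from other fields. The closest result in numerical analysis is the limiting GMRES residual for shifted Gaussian matrices, computed by Chen, Greenbaum and Trogdon [6]. A mean-square criterion for stability is familiar from random neural networks [20] and from Bolthausen's iteration [4]. His conditioning technique also underlies the analysis of random Lotka–Volterra equilibria [1, 10]. These works study particular dynamics with linear or coordinatewise maps. Lower bounds obtained by orthogonalizing queries appear in [14, 19]. The orthogonal increments of Algorithm 2 are borrowed from Subag [22] and from Huang and Sellke [13], whose variational formula for spin glasses resembles ours. Section 6 adapts the extinction criterion for multitype branching processes [3]. To our knowledge, the optimal residual for an arbitrary nonlinear game at every $k$, and the resulting necessary and sufficient condition, are new.

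Section 2 gives the formulation, and Sect. 3 the assumptions and basic estimates. Section 4 treats the simple method. Section 5 presents the optimal method and the lower bound. Section 6 locates the threshold, and Sect. 7 evaluates it for a version of an example from [25].

## 2 QVI formulation

Let $N=\{1,\dots,m\}$. Player $i$ chooses $x^i\in\Re^{n_i}$ from a closed convex set $K^i(x^{N\setminus i})$ and minimizes a cost $u^i(x)$ that is convex and continuously differentiable in $x^i$. Put $n=\sum_in_i$, $p=\min_in_i$ and
$$F(x)=(\nabla_{x^i}u^i(x))_{i\in N},\qquad K(x)=\prod_{i\in N}K^i(x^{N\setminus i}).$$
Then $x^*$ is a GNE exactly when
$$x^*\in K(x^*),\qquad \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in K(x^*).\tag{1}$$
We take $K$ to be defined on all of $\Re^n$. If it is given only on the product $X$ of closed convex strategy sets, we replace it by $K(P_X(x))$, where $P$ denotes projection. This changes neither the family of sets nor the equilibria. The product structure of $K$ is not used below, so the results also hold for general QVIs.

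For orthogonal matrices $U_i$ of order $n_i$, write $Ux=(U_ix^i)_{i\in N}$. The *rotated game* has the same costs and the feasible sets
$$K_U(x)=K(Ux).$$
It is again a generalized Nash game. Throughout, the $U_i$ are independent and Haar distributed.

**Definition 2.1** A *method* generates points $x_1,x_2,\ldots\in\Re^n$, where $x_t$ is a measurable function of $Ux_1,\dots,Ux_{t-1}$ and of random numbers independent of $U$. These functions may depend on $F$ and $K$ in any way.

Thus one iteration reveals the set $K_U(x_t)$, while projections onto it and evaluations of $F$ are free. Both algorithms of [25] are methods in this sense. So are extragradient, inertial and Anderson-type schemes, when each new set counts as an iteration.

## 3 Preliminaries

We make the following assumption throughout.

**Assumption (G)**

(i) $F$ is strongly monotone with modulus $\mu>0$ and Lipschitz with constant $\ell$ on $\Re^n$;

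(ii) each $K(x)$ is a nonempty closed convex subset of the unit ball;

(iii) $\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|$ for all $x,y,z$.

For bounded strategy sets, the radius in (ii) is a choice of units. The constant $\lambda$ may be arbitrarily large. Part (iii) holds, for instance, for linear constraints with Lipschitz right-hand sides [24].

Let $\Phi(x)$ be the unique solution of the VI for $F$ on $K(x)$. It is the fixed point of
$$z\mapsto P_{K(x)}(z-\mu\ell^{-2}F(z)),\tag{2}$$
a contraction with factor $\sqrt{1-\mu^2/\ell^2}$. Hence $\|\Phi\|\le1$, and $\Phi$ is Lipschitz with constant $L=\max\{1,2\lambda\ell^2/\mu^2\}$. For the rotated game put $\Phi_U(x)=\Phi(Ux)$ and
$$\Delta_U(x)=\|x-\Phi_U(x)\|.$$
This residual vanishes exactly at the equilibria. It is equivalent to the residual $r(x)=\|x-P_{K_U(x)}(x-F(x))\|$ of [25], since the usual VI error bound [9] gives $r/(2+\ell)\le\Delta_U\le(1+\ell)r/\mu$.

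Inequalities and square roots of vectors in $\Re^m$ are componentwise, and $\mathbf1$ is the vector of ones. Let $\xi,\xi'$ be independent Gaussian vectors with independent blocks of law $\mathcal N(0,I/n_i)$. For $q\in\Re^m_+$, the vector $\sqrt q\,\xi$ has blocks $\sqrt{q_i}\,\xi^i$. For $0\le\tau\le q$ define
$$\Psi_i(\tau,q)=E_\xi\big\|E_{\xi'}\Phi^i(\sqrt\tau\,\xi+\sqrt{q-\tau}\,\xi')\big\|^2,\qquad V(q)=\Psi(q,q).$$
Define the nonnegative $m\times m$ matrix $J(q)$ by
$$J_{ij}(q)=\frac1{n_j}E\Big\|\frac{\partial\Phi^i}{\partial x^j}(\sqrt q\,\xi)\Big\|_F^2\quad\text{if }q_j>0,\qquad J_{ij}(q)=0\quad\text{if }q_j=0,$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Definition 3.1** A vector $q\in\Re^m_+$ is *balanced* if $V(q)=q$. The *index* of the game is
$$\rho^*=\min\{\rho(J(q))\mid q\text{ is balanced}\},$$
where $\rho$ denotes the spectral radius.

Part (i) of (H) says precisely that $\Phi$ is constant, and then $\rho^*=0$. In general the column sums of $J(q)$ are at most $\operatorname{Lip}(\Phi)^2$, so $\rho^*<1$ whenever $\Phi$ is a contraction.

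The functions $\Psi$ and $J$ are unchanged by rotation. They are also unchanged by replication: the *$r$-fold replica* consists of $r$ independent copies of the game, each scaled by $r^{-1/2}$, with player $i$ acting in all of them. It has the same constants $m,\mu,\ell,\lambda$, and $p$ becomes $rp$.

For an array $c=(c^i_t)$, $i\in N$, $1\le t\le k$, let $\|c\|$ be its Euclidean norm and put
$$\tau_{t,i}(c)=\sum_{s\le t}(c_s^i)^2,\qquad q(c)=\tau_k(c).$$
Let $g_1,\dots,g_k$ be independent copies of $\xi$, and let $W(c)$ have blocks $\sum_tc^i_tg^i_t$.

**Lemma 3.1** *Let $h(v,q)=V(q)-\Psi(q-v,q)$ for $0\le v\le q$.*

(a) *$\Psi$ is continuous, nondecreasing in $\tau$, and $\sum_i\Psi_i\le1$.*

(b) *$h(sv,q)/s$ is nonincreasing in $s\in(0,1]$ and tends to $J(q)v$ as $s\to0$. In particular, $h(v,q)\le J(q)v$.*

(c) *If $q(c)=q(c')=q$, then*
$$E\|\Phi^i(W(c))-\Phi^i(W(c'))\|^2\le\sum_jJ_{ij}(q)\|c^j-c'^j\|^2.$$

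(d) *Balanced vectors exist, and the minimum in Definition 3.1 is attained.*

*Proof* Expand $\Phi^i(\sqrt q\,\xi)$ in Hermite polynomials. Let $a_{i,\alpha}\ge0$ be the squared $L^2$ norm of the part having degree $\alpha_j$ in block $j$ for every $j$. If $q_j=0$, only terms with $\alpha_j=0$ occur, and we omit block $j$. Mehler's formula and the Hermite expansion of the derivative give
$$\Psi_i(\tau,q)=\sum_\alpha a_{i,\alpha}\prod_j(\tau_j/q_j)^{\alpha_j},\qquad q_jJ_{ij}(q)=\sum_\alpha\alpha_ja_{i,\alpha}.\tag{3}$$
This proves the monotonicity in (a). The rest of (a) follows from the definition and dominated convergence.

The function $s\mapsto\prod_j(1-sv_j/q_j)^{\alpha_j}$ is convex, being a product of nonnegative, nonincreasing, convex functions. So (b) follows from (3) by monotone convergence.

For (c), put $r_j=\langle c^j,c'^j\rangle/q_j\in[-1,1]$. By Mehler's formula the left side equals $2\sum_\alpha a_{i,\alpha}(1-\prod_jr_j^{\alpha_j})$. Repeated use of $1-ab\le(1-a)+(1-b)$, valid on $[-1,1]^2$, bounds this by $2\sum_jJ_{ij}(q)q_j(1-r_j)$. This is the right side.

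Finally, $V$ maps $\Re^m_+$ continuously into $\{q\ge0\mid\mathbf1^Tq\le1\}$. By Brouwer's theorem the balanced vectors form a nonempty compact set. On $\{q_j>0\}$, part (b) expresses $J_{ij}$ as a supremum of continuous functions, so $J_{ij}$ is lower semicontinuous on $\Re^m_+$. The spectral radius is continuous and monotone on nonnegative matrices, and (d) follows. □

We use Gaussian concentration and the Gaussian Poincaré inequality [5] in the following form. If $Z$ is a $\sigma$-Lipschitz vector-valued function of a standard Gaussian vector, then each coordinate of $Z$ has variance at most $\sigma^2$, and
$$\Pr\big\{\big|\,\|Z\|-(E\|Z\|^2)^{1/2}\big|>\sigma+s\big\}\le2e^{-s^2/(2\sigma^2)}.\tag{4}$$

A *frame* of length $k$ consists of orthonormal vectors $e^i_1,\dots,e^i_k\in\Re^{n_i}$ for each $i$, such that $e_t=(e^i_t)_{i\in N}$ is a function of $Ue_1,\dots,Ue_{t-1}$ and of random numbers independent of $U$. Every method defines a frame: apply the Gram–Schmidt process to $x^i_1,x^i_2,\dots$, inserting a new unit vector whenever an iterate depends linearly on its predecessors.

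Given a frame, let $\Pi^i_t$ be the projection onto the span of $e^i_1,\dots,e^i_t$. Let $y_t(c)$ have blocks $\sum_{s\le t}c^i_se^i_s$, and put
$$M_t(c)=E_\xi\,\Phi\big(Uy_t(c)+\sqrt{q(c)-\tau_t(c)}\,\xi\big),\qquad0\le t\le k.$$
In particular, $M_k(c)=\Phi_U(y_k(c))$. For $0<\eta<1$ set
$$\nu=\frac{\eta}{20L},\qquad\kappa(\eta)=\frac{\nu^2}{200\,m\ln(5/\nu)}.$$

**Lemma 3.2** *Take a frame of length $k\le\kappa(\eta)p$. With probability at least $1-e^{-\kappa(\eta)p}$, the following hold simultaneously for all $i$ and all arrays $c,c'$ of norm at most $2$:*

(a) $\big|\,\|M^i_t(c)\|-\Psi_i(\tau_t(c),q(c))^{1/2}\big|\le\eta$ *for $0\le t\le k$;*

(b) $\|\Pi^i_t(M^i_k(c)-M^i_{t-1}(c))\|\le\eta$ *for $1\le t\le k$;*

(c) *if $q(c)=q(c')=q$, then* $\|M^i_k(c)-M^i_k(c')\|\le\big(\sum_jJ_{ij}(q)\|c^j-c'^j\|^2\big)^{1/2}+\eta$.

*Proof* Condition on the auxiliary random numbers, and note that $k\le\nu^2p/64$.

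*Gaussian coupling.* Given $Ue_1,\dots,Ue_{t-1}$, the vectors $f^i_t=U_ie^i_t$, $i\in N$, are independent, and $f^i_t$ is uniform on the unit sphere of the orthogonal complement of $f^i_1,\dots,f^i_{t-1}$. The assertions involve only the $e_t$ and $f_t$. We may therefore suppose that the $f^i_t$ arise from the $g^i_t$ by the Gram–Schmidt process. Then $e_t$ is a function of $g_1,\dots,g_{t-1}$.

Write this process as $G_i=Q_iT_i$, where $G_i$ has columns $g^i_t$ and $Q_i$ has columns $f^i_t$. By Bartlett's decomposition [15], the entries of $T_i$ above the diagonal are independent with law $\mathcal N(0,1/n_i)$. Its $t$th diagonal entry is distributed as the norm of $n_i-t+1$ such variables.

By Jensen's inequality, the strictly upper part of $T_i$ has expected operator norm at most that of a full $k\times k$ matrix of such variables. The latter is at most $2\sqrt{k/p}\le\nu/4$ [23]. By concentration, the strictly upper part has norm greater than $\nu/2$ with probability at most $e^{-\nu^2p/32}$. By (4), a diagonal entry differs from $1$ by more than $\nu/2$ with probability at most $2e^{-\nu^2p/32}$. Hence, except with probability $3mk\,e^{-\nu^2p/32}$,
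$$\|G_i-Q_i\|=\|T_i-I\|\le\nu\qquad\forall i\in N.\tag{5}$$

*Estimates on a net.* Put $\tilde M_t(c)=E[\Phi(W(c))\mid g_1,\dots,g_t]$. Then $E\|\tilde M^i_t(c)\|^2=\Psi_i(\tau_t(c),q(c))$. For $\|c\|\le2$, the vector $\tilde M_t(c)$ is a Lipschitz function of the underlying standard Gaussian variables, with constant $\sigma=2L/\sqrt p$. Note that $\sigma\sqrt k\le L\nu/4$.

Fix a $\nu$-net of the ball $\|c\|\le2$ with at most $(5/\nu)^{mk}$ points. For net points $\bar c,\bar c'$ we apply (4), with $s=8L\nu$, to
$$\tilde M^i_t(\bar c),\qquad\Pi^i_t\big(\tilde M^i_k(\bar c)-\tilde M^i_{t-1}(\bar c)\big),\qquad\tilde M^i_k(\bar c)-\tilde M^i_k(\bar c').$$
For the second vector we condition on $g_1,\dots,g_{t-1}$. This fixes $\Pi^i_t$ and leaves a centered $\sigma$-Lipschitz vector in a space of dimension $t$, whose mean squared norm is at most $k\sigma^2$.

Consequently, except with probability $8mk(5/\nu)^{2mk}e^{-2\nu^2p}$, the second vector always has norm at most $10L\nu=\eta/2$, and the norms of the other two are always within $\eta/2$ of their root mean squares. Together with (5), the failure probability is at most
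$$(5/\nu)^{3mk}e^{-\nu^2p/32}\le e^{-\kappa(\eta)p}.$$

*Arbitrary arrays.* Let $\bar c$ be a net point with $\|c-\bar c\|\le\nu$. Compare the arguments of $\Phi$ in $M_t(c)$ and $\tilde M_t(\bar c)$, using the same $\xi$ for the unobserved parts. Changing the first $t$ coefficients costs at most $\nu$. Replacing $Q_i$ by $G_i$ costs at most $2\nu$, by (5). Changing the variance of the remaining part costs at most $\nu$ in mean. Thus
$$\|M_t(c)-\tilde M_t(\bar c)\|\le4L\nu.$$
Also, for each fixed $c$, we have $(E\|\tilde M_t(c)-\tilde M_t(\bar c)\|^2)^{1/2}\le L\nu$. Passing from the net to arbitrary arrays therefore adds at most $5L\nu$, $8L\nu$ and $10L\nu$ to the three estimates. This gives (a) and (b), and, with Lemma 3.1(c), also (c). □

## 4 The first projection-like algorithm

The first algorithm alternates projections onto a frozen feasible set with a rescaling of each player's strategy.

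**Algorithm 1**

Step 1. Choose $\eta\in(0,1)$ and $q\ge0$ with $\mathbf1^Tq\le1$ and $|\sqrt{V(q)}-\sqrt q|\le\eta\mathbf1$. Take any $x_1$ with $\|x_1^i\|^2=q_i$ for all $i$. Set $t=1$.

Step 2. Starting from $z=0$, repeat
$$z:=P_{K_U(x_t)}(z-\mu\ell^{-2}F(z))$$
$\lceil2(\ell/\mu)^2\ln(1/\eta)\rceil$ times. Call the result $z_t$.

Step 3. For each $i$, let $x^i_{t+1}$ be a point nearest to $z^i_t$ on the sphere of radius $\sqrt{q_i}$ about the origin.

Step 4. Increase $t$ by one and return to Step 2.

We add two remarks.

(1) Since (2) is a contraction, Step 2 ensures $\|z_t-\Phi_U(x_t)\|\le\eta$.

(2) Step 1 concerns only $m$ equations, whatever the dimension. Since $V_i(q)=E\|\Phi^i_U(\sqrt q\,\xi)\|^2$ for every $U$, they can be evaluated by sampling ordinary VIs of the given game.

**Theorem 4.1** *Suppose that $J=J(q)$ has spectral radius less than one, and put $\Gamma=\sum_{s\ge0}(\mathbf1^TJ^s\mathbf1)^{1/2}$. With probability at least $1-e^{-\kappa(\eta)p}$, Algorithm 1 satisfies*
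$$\Delta_U(x_t)\le2(\mathbf1^TJ^{t-1}q)^{1/2}+13\,\Gamma\eta\qquad\text{for all }1\le t\le\kappa(\eta)p.$$

*Proof* Apply Lemma 3.2 to the frame of the algorithm, with $k=\lfloor\kappa(\eta)p\rfloor$. Each $x_t$, $t\le k$, equals $y_k(c)$ for an array with $q(c)=q$. Put $w_t=\Phi_U(x_t)$. By Lemma 3.2(a) and Step 1, $\|w^i_t\|$ is within $2\eta$ of $\sqrt{q_i}$. Hence $\|x^i_{t+1}-z^i_t\|\le3\eta$, and
$$\|x^i_{t+1}-w^i_t\|\le4\eta.\tag{6}$$
Let $v_{t,i}=\|x^i_{t+1}-x^i_t\|$ and $\Lambda_i(v)=(\sum_jJ_{ij}v_j^2)^{1/2}$. By (6) and Lemma 3.2(c),
$$v_t\le\Lambda(v_{t-1})+9\eta\mathbf1,\qquad2\le t\le k.$$
The mapping $\Lambda$ is monotone and subadditive on $\Re^m_+$, and $v_1\le2\sqrt q$. Therefore
$$v_t\le2\sqrt{J^{t-1}q}+9\eta\sum_{s\ge0}\sqrt{J^s\mathbf1}.$$
Finally, $\Delta_U(x_t)\le\|v_t\|+4\sqrt m\,\eta$ by (6), and $\sqrt m\le\Gamma$. □

If $\rho^*<1$ and $q$ attains it, the first term decays at least at the linear rate $\sqrt{\rho^*}$. For $k$ iterations one may take $\eta$ of order $L\sqrt{mk\ln p/p}$.

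## 5 An optimal algorithm

We now find the least attainable residual at every iterate, with no condition on the index.

**Definition 5.1** A *schedule* of length $k$ is a pair of real arrays $c=(c^i_t)$ and $d=(d^i_t)$, $i\in N$, $1\le t\le k+1$, with $c^i_{k+1}=0$. Put
$$\tau_{t,i}=\sum_{s\le t}(c^i_s)^2,\qquad D_{t,i}=\sum_{s\le t}(d^i_s)^2,\qquad q=\tau_k.$$
The schedule is *$\delta$-admissible* if
$$D_t\le\Psi(\tau_{t-1},q)+\delta\mathbf1\quad(1\le t\le k),\qquad|D_{k+1}-V(q)|\le\delta\mathbf1.$$
It is *admissible* if this holds with $\delta=0$. Define
$$R_k=\min\{\|c-d\|\mid(c,d)\text{ is admissible of length }k\},\qquad R_\infty=\inf_kR_k.\tag{7}$$

One should think of $c$ as the coordinates of $x_k$ in a frame, and of $d$ as those of $\Phi_U(x_k)$. The constraints say that the first $t$ directions capture no more of $\Phi_U(x_k)$ than can be predicted from the first $t-1$ evaluations.

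**Algorithm 2**

Step 1. Choose $k<p$, $\eta\in(0,1)$ and an optimal schedule in (7) with $c,d\ge0$. Set $x_0=0$ and $t=1$.

Step 2. From $Ux_{t-1}$, and possibly independent random numbers, compute $z_t$ with
$$\big\|z_t-E_\xi\,\Phi\big(Ux_{t-1}+\sqrt{q-\tau_{t-1}}\,\xi\big)\big\|\le\eta.$$

Step 3. For each $i$, put $b^i_t=\min\{d^i_t,\|(I-\Pi^i_{t-1})z^i_t\|\}$. Choose a unit vector $e^i_t$, orthogonal to $e^i_1,\dots,e^i_{t-1}$, with $\langle e^i_t,z^i_t\rangle=b^i_t$. Set
$$x^i_t=x^i_{t-1}+c^i_te^i_t.$$

Step 4. If $t=k$, output $x_k$. Otherwise increase $t$ by one and return to Step 2.

Again we add two remarks.

(1) Step 3 is possible because the relevant orthogonal complement has dimension at least two. The algorithm is a method in the sense of Definition 2.1, and the $e_t$ form a frame.

(2) Step 2 can be carried out with projections onto the sets $K_U(\cdot)$ alone. Draw independent copies $\xi_1,\dots,\xi_S$ of $\xi$, approximate each $\Phi_U(x_{t-1}+\sqrt{q-\tau_{t-1}}\,\xi_s)$ within $\eta/2$ as in Algorithm 1, and average. The $U\xi_s$ are copies of $\xi$ independent of $U$, so they may be regarded as the auxiliary random numbers. This uses $S$ sets per iteration and, by Chebyshev's inequality, adds at most $4k/(S\eta^2)$ to the failure probability.

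**Lemma 5.1**

(a) *The minimum in (7) is attained, $R_{k+1}\le R_k\le1$, and optimal schedules have $\|c\|\le2$.*

(b) *If $(c,d)$ is $\delta$-admissible of length $k$, then $R_k\le\|c-d\|+\sqrt{3m\delta}$.*

(c) $R_k\le R_\infty+\sqrt{3m/k}$.

*Proof* (a) Admissible schedules have $\|d\|\le1$. One is obtained by taking $c=0$ and $d^i_t=0$ for $t\le k$. Hence $R_k\le1$, we may restrict to $\|c\|\le2$, and the minimum exists by compactness. Appending zeros shows that $R_{k+1}\le R_k$.

(b) Put $D'_t=(D_t-\delta\mathbf1)_+$ for $t\le k$, and $D'_{k+1}=V(q)$. This sequence is nondecreasing. It defines an admissible schedule $(c,d')$, in which we give $d'$ the signs of $d$. Each component of $D_t-D'_t$ increases from $0$ to at most $\delta$ for $t\le k$, and ends in $[-\delta,\delta]$. Its total variation is therefore at most $3\delta$, so
$$\|d-d'\|^2\le\sum_{i,t}\big|(d^i_t)^2-(d'^i_t)^2\big|\le3m\delta.$$

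(c) Take an admissible schedule of any length $k'$. Divide $[0,1]$ into $k$ equal intervals, and group the indices $t\le k'$ according to the interval containing $\sum_i\Psi_i(\tau_{t-1},q)$. The groups are consecutive. For each $i$, replace the entries of $c^i$ in a group by their Euclidean norm, and do the same for $d^i$. This does not increase $\|c-d\|$. Each $\Psi_i(\tau_{t-1},q)$ varies by at most $1/k$ within a group, so the new schedule is $(1/k)$-admissible and has length at most $k$. Now apply (b) and (a). □

**Theorem 5.1** *Let $0<\epsilon<1$, $k_0=\lceil12m/\epsilon^2\rceil$ and $\eta=\epsilon^2/(184m\sqrt{k_0})$. Let $k\le\kappa(\eta)p$, and run Algorithm 2 with length $\min\{k,k_0\}$. With probability at least $1-e^{-\kappa(\eta)p}$, its output $x$ satisfies*
$$\Delta_U(x)\le R_k+\epsilon.$$

*Proof* By Lemma 5.1(c), $R_{k_0}\le R_\infty+\epsilon/2$. It is therefore enough to prove the bound $R_k+\epsilon/2$ for $k\le k_0$. We work on the event of Lemma 3.2. Note that $x_t=y_t(c)$ and $\|z_t-M_{t-1}(c)\|\le\eta$.

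Put $w=\Phi_U(x_k)=M_k(c)$ and $\gamma=2\eta\sqrt k$. Define
$$\hat d^i_t=\langle e^i_t,w^i\rangle\quad(t\le k),\qquad\hat d^i_{k+1}=\|(I-\Pi^i_k)w^i\|.\tag{8}$$
Then $\Delta_U(x_k)=\|c-\hat d\|$. Fix a player and drop the index $i$. The subscript $\le t$ denotes the first $t$ entries of a vector.

Lemma 3.2(b) gives $\|\Pi_t(w-z_t)\|\le2\eta$. Hence $|\hat d_t-b_t|\le2\eta$, and
$$\|\hat d_{\le k}-b\|\le\gamma.\tag{9}$$
We claim that
$$\|d_{\le k}-b\|^2\le\|d_{\le k}\|^2-\|b\|^2\le6\gamma.\tag{10}$$
The first inequality holds because $0\le b_t\le d_t$. The second is trivial if $b=d_{\le k}$. Otherwise let $t$ be the last index with $b_t<d_t$. Then $b_t=\|(I-\Pi_{t-1})z_t\|$, which forces $\Pi_tz_t=z_t$. By admissibility, Lemma 3.2(a) and (9),
$$\|d_{\le t}\|\le\Psi(\tau_{t-1},q)^{1/2}\le\|z_t\|+2\eta\le\|\Pi_tw\|+4\eta\le\|b_{\le t}\|+3\gamma.$$
Since $\|d\|\le1$ and the later entries of $b$ and $d$ agree, (10) follows.

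Next, $\hat d_{k+1}^2=\|w\|^2-\|\hat d_{\le k}\|^2$ and $d_{k+1}^2=V(q)-\|d_{\le k}\|^2$. By Lemma 3.2(a), (9) and (10),
$$(\hat d_{k+1}-d_{k+1})^2\le|\hat d_{k+1}^2-d_{k+1}^2|\le2\eta+2\gamma+6\gamma\le9\gamma.$$
Also $\|\hat d_{\le k}-d_{\le k}\|^2\le2\gamma^2+12\gamma\le14\gamma$. Summing over the players gives $\|\hat d-d\|^2\le23m\gamma\le\epsilon^2/4$. Thus $\Delta_U(x_k)\le\|c-d\|+\epsilon/2=R_k+\epsilon/2$. □

No method does better.

**Theorem 5.2** *Let $0<\epsilon<1$, $\eta=\epsilon^2/(12m)$ and $k\le\kappa(\eta)p$. For every method, with probability at least $1-e^{-\kappa(\eta)p}$,*
$$\Delta_U(x_k)\ge R_k-\epsilon.$$

*Proof* If $\|x_k\|>2$, then $\Delta_U(x_k)>1\ge R_k$. Otherwise write $x_k=y_k(c)$ in the frame of the method, with $\|c\|\le2$. The array $c$ is random, but Lemma 3.2 holds for all arrays at once. Put $w=\Phi_U(x_k)$ and define $\hat d$ by (8), so that $\Delta_U(x_k)=\|c-\hat d\|$. For $t\le k$, parts (b) and (a) of that lemma give
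$$\|\hat d^i_{\le t}\|=\|\Pi^i_tw^i\|\le\|M^i_{t-1}(c)\|+\eta\le\Psi_i(\tau_{t-1},q)^{1/2}+2\eta.$$
Moreover, $\|\hat d^i\|=\|w^i\|$ is within $\eta$ of $V_i(q)^{1/2}$. These norms and square roots are all at most one, so $(c,\hat d)$ is $4\eta$-admissible. Lemma 5.1(b) yields $R_k\le\Delta_U(x_k)+\sqrt{12m\eta}$. □

A restriction on $k$ is necessary, since $\max_in_i$ evaluations determine $U$.

**Remark 5.1** Both theorems remain true if (G)(iii) is weakened to uniform continuity of $K$ in the Hausdorff distance $d_H$. Then $\kappa$ depends on $\epsilon$, $m$, $\mu$, the modulus of continuity, and a bound $B$ for $\|F\|$ on the unit ball.

Indeed, adding the two VIs gives $\mu\|\Phi(x)-\Phi(y)\|^2\le2B\,d_H(K(x),K(y))$, so $\Phi$ has a modulus of continuity $\omega$. On a maximal $s$-separated set, $\Phi$ is Lipschitz with constant $2\omega(s)/s$. Extend this restriction by Kirszbraun's theorem and project onto the unit ball. The result is a Lipschitz mapping within $3\omega(s)$ of $\Phi$. Hence Lemma 3.2(a) and (b) hold for $\Phi$ with $\eta+6\omega(s)$ in place of $\eta$. Apart from Lemma 3.1(a), nothing else was used in this section.

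## 6 The threshold

It remains to decide when the optimal residual tends to zero, and how fast.

**Theorem 6.1** *Under Assumption* (G), *$R_\infty=0$ if and only if $\rho^*\le1$. Moreover,*
$$\lim_{k\to\infty}R_k^{1/k}=\min\{1,\sqrt{\rho^*}\}.$$

*Proof* *Upper bound.* Let $q$ attain $\rho^*$, put $J=J(q)$, and fix $0\le\delta<1$ and $k\ge2$. Set $\tau_0=D_0=0$ and
$$D_t=\Psi(\tau_{t-1},q)\quad(1\le t\le k),\qquad\tau_t=(1-\delta)D_t+\delta q\quad(1\le t<k),$$
with $\tau_k=D_{k+1}=q$. Both sequences are nondecreasing, so they define an admissible schedule with $c,d\ge0$.

For $1\le t<k$ we have $\tau_t-D_t=\delta(q-D_t)$, which is nonnegative and nonincreasing. So the total variation of $\tau_t-D_t$ over $0\le t<k$ is at most $2\delta q$. As in Lemma 5.1(b), the entries with $t<k$ contribute at most $2\delta$ to $\|c-d\|^2$. By Lemma 3.1(b),
$$q-\tau_{k-1}\le q-D_{k-1}\le(1-\delta)^{k-2}J^{k-1}q,$$
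and this bounds the squared norms of the remaining entries. Hence
$$R_k^2\le2\delta+2(1-\delta)^{k-2}\,\mathbf1^TJ^{k-1}q.$$
Taking $\delta=0$ and recalling that $R_k\le1$, we get $\limsup R_k^{1/k}\le\min\{1,\sqrt{\rho^*}\}$. If $\rho^*\le1$, letting $k\to\infty$ and then $\delta\to0$ gives $R_\infty=0$.

*Lower bound.* Let $0<\theta\le1$ and $\theta^2<\rho^*$. We show that
$$\inf_kR_k/\theta^k>0.\tag{11}$$
This gives the lower bound on the rate. With $\theta=1$ it also gives $R_\infty>0$ when $\rho^*>1$.

Suppose that (11) fails. Then there is a sequence of admissible schedules whose lengths $k$ and values $\epsilon=\|c-d\|$ satisfy $\epsilon/\theta^k\to0$. Their vectors $q$ obey $|\sqrt q-\sqrt{V(q)}|\le\epsilon\mathbf1$. Along a subsequence they converge to a balanced vector $\bar q$.

Choose $\vartheta>\theta$ with $\vartheta^2<\rho(J(\bar q))$. Let $v\ge0$ be a Perron eigenvector of $J(\bar q)$, and let $I$ be its support. If $\bar q_i=0$, then $V_i(\bar q)=0$, and by (3) the $i$th row of $J(\bar q)$ vanishes. Hence $\bar q_i>0$ for $i\in I$. By Lemma 3.1(b), we can scale $v$ so that
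$$v_i<\bar q_i,\qquad h_i(v,\bar q)>\vartheta^2v_i\qquad(i\in I).$$
Fix a schedule so far along the subsequence that these inequalities hold with its own $q$ in place of $\bar q$, and that
$$\epsilon\le(\vartheta-\theta)\theta^{k-1}\min_{i\in I}\sqrt{v_i}.\tag{12}$$
Lemma 3.1(b) then gives $h_i(sv,q)\ge\vartheta^2sv_i$ for $0\le s\le1$ and $i\in I$.

We prove by induction that $q-\tau_t\ge\theta^{2t}v$ for $0\le t\le k$. This is clear for $t=0$, and for components outside $I$. For $i\in I$, compare the entries of $c^i$ and $d^i$ after position $t$. Admissibility and the induction hypothesis give
$$\sqrt{q_i-\tau_{t,i}}\ge\sqrt{V_i(q)-D_{t,i}}-\epsilon\ge\sqrt{h_i(q-\tau_{t-1},q)}-\epsilon\ge\vartheta\theta^{t-1}\sqrt{v_i}-\epsilon.$$
By (12), the last expression is at least $\theta^t\sqrt{v_i}$. This completes the induction. At $t=k$ it contradicts $\tau_k=q$. □

In particular, when $p\to\infty$ first and $k\to\infty$ afterwards, no method has a better linear rate than Algorithm 1. The next consequence applies to a game of any size.

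**Corollary 6.1** *Fix a game satisfying* (G), *and rotate its $r$-fold replica at random.*

(a) *If $\rho^*\le1$, then for every $\epsilon>0$ Algorithm 2 reaches residual $\epsilon$ in a number of iterations independent of $r$, with probability tending to one as $r\to\infty$.*

(b) *If $\rho^*>1$, there are $\epsilon,\kappa>0$, independent of $r$, such that for every method and every $k\le\kappa r$ we have $\Delta_U(x_k)\ge\epsilon$ with probability at least $1-e^{-\kappa r}$.*

*Proof* The replica has the same $m$, $L$ and $R_k$, and its smallest dimension is at least $r$. Part (a) follows from Theorems 6.1 and 5.1. Part (b) follows from Theorems 6.1 and 5.2 with $\epsilon=R_\infty/2$. □

This answers the question of Sect. 1. Among games satisfying (G), consider any hypothesis that is preserved by rotation and replication, as (H) and the contraction condition are. If it gives some method an iteration bound for every accuracy that is independent of $U$ and $r$, then it implies $\rho^*\le1$. Conversely, $\rho^*\le1$ gives such a bound for most rotations of large replicas.

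## 7 An example

Example 3 of [25] is a two-person game in which only the first player bears the joint constraint. We introduce a coupling strength $\sigma>0$:
$$F(x)=\Big(2x^1+\tfrac83x^2-34,\ \ 2x^2+\tfrac54x^1-24.25\Big),$$
$$K^1(x^2)=\big[0,\min\{10,(15-\sigma x^2)_+\}\big],\qquad K^2=[2,10].$$
The original game has $\sigma=1$. Assumption (G) holds after a change of units, which does not affect the index. In a rotated replica, each capacity of the first player is used up by an orthogonal mixture of the second player's activities.

Solving the VI gives, for the second component,
$$\Phi^2(x)=9+\tfrac58\min\{(\sigma x^2-10)_+,\,1.6\}.$$
Thus $\Phi$ is not constant on $\Re^2$, and it is not a contraction once $\sigma\ge1.6$.

Since $\Phi$ does not depend on $x^1$, we have $\rho(J(q))=J_{22}(q)$. Let $q$ be balanced, and put $s=\sqrt{q_2}$ in the original units, so that $9\le s\le10$. If $Z$ is a standard normal variable with density $\varphi$, then
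$$J_{22}(q)=\tfrac{25}{64}\sigma^2\Pr\{10<\sigma sZ<11.6\}=\frac{5\sigma}{8s}\varphi(\zeta)$$
for some $0<\zeta<11.6/(9\sigma)$. For $\sigma\le36$ this is at most $2.5\,\varphi(0)<1$. For $\sigma\ge36$ we have $0.3986\le\varphi(\zeta)\le0.3990$, and the balance equation gives
$$81+19\Pr\{Z>0.0359\}\le s^2\le90.5.$$
Hence $9.498\le s\le9.514$, and
$$\frac{\sigma}{38.2}<\rho^*<\frac{\sigma}{38}\qquad(\sigma\ge36).$$

For large randomly rotated replicas, Algorithm 1 therefore reduces the residual at a linear rate, down to the level in Theorem 4.1, for every $\sigma\le38$. This is more than twenty times the range allowed by a contraction argument. For $\sigma\ge38.2$, every method in the sense of Definition 2.1 needs a number of iterations proportional to the number of copies to get below a fixed positive residual.
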